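# The optimal sample size per bin for Wasserstein conditional independence testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warren tests whether $X$ and $Y$ are independent given $Z$ by binning $Z$ and computing an empirical $p$-Wasserstein distance in each bin. If $X$ and $Y$ have dimensions $a\ge b$ with $a+b>2p$, his guarantee needs about $\varepsilon^{-(a+b)}$ observations per bin to detect dependence of size $\varepsilon$. We show that, under the same hypotheses, this exponent can always be lowered. We also identify the best exponent that holds uniformly in the dimension of $Z$. It is $a+b-\frac{pb(a+p)}{(a-p)(b+p)}$ if $b>p$ and $(a-p)(b-p)\ge4p^2$, and it is $\max\{a,2p\}$ if $p\le2$ and $1/a+1/b\ge1/p$. For each $p\in[1,2]$ this covers all but finitely many pairs $(a,b)$, and for $p=1$ all but two.

---

Let $X\in[0,1]^a$ and $Y\in[0,1]^b$ be random vectors, labelled so that $a\ge b$, and let $Z$ take values in any measurable space. We wish to test $X\perp\!\!\!\perp Y\mid Z$ from $n$ independent observations. Fix $p\in[1,\infty)$ and a version of the conditional law $\mathcal L_{(X,Y)|Z=z}$. For a law $P$ with marginals $P_X,P_Y$, put
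$$\Delta(P)=W_p(P,P_X\otimes P_Y),\qquad \Delta(z)=\Delta(\mathcal L_{(X,Y)|Z=z}).$$

Shah and Peters [SP20] proved that no useful test exists without regularity assumptions. Warren [War21, Theorem 10] assumes that the conditional laws are $W_p$-Lipschitz in $z$. He cuts the range of $Z$ into bins of diameter of order $\varepsilon$ and estimates $\Delta$ in each bin by plugging in empirical measures. For bounded $X,Y$ and $a+b>2p$, both errors are controlled once every bin holds of order $\varepsilon^{-(a+b)}$ observations [War21, Example 11]. This count does not involve the space in which $Z$ lives. We ask how small such a count can be.

The difficulty is that, under the null, the law within a bin is a mixture of nearby product measures, and such mixtures are dependent. Our strategy is to show that they have short descriptions, and to test all descriptions at once. Two regimes arise:
$$\textbf{(H)}\quad b>p\ \text{ and }\ (a-p)(b-p)\ge4p^2;\qquad\qquad \textbf{(L)}\quad p\le2\ \text{ and }\ \tfrac1a+\tfrac1b\ge\tfrac1p .$$
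Define
$$\kappa=\begin{cases}a+b-\gamma&\text{under (H)},\\ \max\{a,2p\}&\text{under (L)},\end{cases}\qquad\text{where }\ \gamma=\gamma(a,b)=\frac{pb(a+p)}{(a-p)(b+p)}.$$
We prove that $\varepsilon^{-\kappa}$ observations per bin suffice, up to logarithms. For $Z\in[0,1]^{d_Z}$, we prove that $\varepsilon^{-\kappa+C/d_Z}$ observations do not suffice for any test, even one that uses the exact values of $Z$. Outside the two regimes we still obtain an exponent below $a+b$ whenever $a+b>2p$.

Section 1 develops the tools for a single sample. Section 2 describes binned null laws and proves the main result, Theorem 8. Section 3 gives the lower bound and its consequence for the minimax sample size. Section 4 lists what remains open. Two technical proofs are in the appendices.

The closest later work is by Neykov, Wasserman, Kim and Balakrishnan [NWKB23]. For scalar $X,Y,Z$, with $W_1$-Lipschitz conditional laws and $W_2$ separation averaged over $z$, they obtain the rate $n^{-1/5}$ up to logarithms using a multiresolution statistic. We keep Warren's pointwise separation and allow all dimensions, so neither result contains the other. Total variation versions of the problem are treated in [CDKS18, NBW21]. The effect of binning on permutation tests is bounded in [KNBW22, CHB26] under stronger notions of smoothness. Multiscale tests for unconditional Wasserstein problems appear in [DNNR11, LKP26]. Other borrowed tools are credited where they are used.

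## 1. Multiscale testing with the Wasserstein distance

Throughout, $\varepsilon$ is sufficiently small and $\Lambda=\log(1/\varepsilon)$. Unless stated otherwise, constants depend only on $a,b,p$, and $C$ may change from line to line.

A *resolution* is a number $r\in\{2,4,8,\dots\}$. To *round* $x\in[0,1]^d$ at resolution $r$, move each coordinate independently to an adjacent multiple of $1/r$, preserving its mean. Let $\varphi_i(x)$ be the probability of landing at the grid point $i$. This function is $O(r)$-Lipschitz and vanishes unless $|x-i|_\infty\le1/r$. Write $P^{(r)}(i)=\int\varphi_i\,dP$. Rounding preserves product measures. Rounding at $2r$ and then at $r$ has the same law as rounding at $r$.

We need a variant of the dyadic bound of [DSS13, WB19].

**Lemma 1.** *For laws $P,Q$ on $[0,1]^d$ and any resolution $R$,*
$$W_p^p(P,Q)\lesssim_{d,p} R^{-p}+\sum_{r\le R}r^{-p}\|P^{(r)}-Q^{(r)}\|_1 .$$

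*Proof.* Round particles with laws $P$ and $Q$ successively at $R,R/2,\dots,2$. After each step, remove the common part of the two surviving measures, by stopping particles with a probability that depends only on their current position. By induction, the survivors after resolution $r$ have measures $(P^{(r)}-Q^{(r)})_\pm$.

Pair the particles stopped at the same step and the same point, and pair the final survivors arbitrarily. Particles paired at resolution $r$ started within $O(1/r)$ of each other. For $r<R$ their mass is at most $\|P^{(2r)}-Q^{(2r)}\|_1$. The final survivors have mass at most $\|P^{(2)}-Q^{(2)}\|_1$. ∎

Fix a resolution $R\asymp1/\varepsilon$ for which the first term of Lemma 1, with $d=a+b$, contributes at most $\frac12(\varepsilon/12)^p$. Put $\tau_r=(r\varepsilon)^p\Lambda^{-5}$, which is at most $1$ for $r\le R$. There are $O(\Lambda)$ such resolutions, so
$$\|P^{(r)}-Q^{(r)}\|_1\le\Lambda^3\tau_r\ \text{ for all }r\le R\quad\Longrightarrow\quad W_p(P,Q)<\varepsilon/12. \tag{1}$$

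**Definition 2.** A *template* on a set of $\ell$ points is a pair of vectors $(c,q)$ with $0\le c_i\le q_i$, $q_i\ge1/\ell$ and $\sum_iq_i\le\Lambda^4$. For a probability vector $P$ and independent counts $N_i\sim\mathrm{Poisson}(kP_i)$, set
$$D(P;c,q)=\sum_i\frac{(P_i-c_i)^2}{q_i},\qquad \widehat D(c,q)=\sum_i\frac{(N_i-kc_i)^2-N_i}{k^2q_i}.$$

By Cauchy–Schwarz,
$$\|P-c\|_1\le\Lambda^2D(P;c,q)^{1/2}.\tag{2}$$
The statistic $\widehat D$ is a weighted form of the one in [ADK15]. The next result combines its tolerance with the high-confidence sample size found for identity testing in [DGPP18]. The proof is in Appendix A.

**Proposition 3.** *Let $\log\ell\lesssim\Lambda$, $0<\tau\le1$, $H\ge\Lambda$ and $k\ge\Lambda^5(\sqrt{\ell H}+H)/\tau^2$. Fix a list of at most $e^H$ templates.*

1. *With probability $1-O(\Lambda^{-2})$, every template in the list satisfies $D\le2\widehat D+4\tau^2$.*
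2. *If a fixed template has $D\le\tau^2$, then $\mathbb P(\widehat D>\Lambda\tau^2)=O(\Lambda^{-2})$.*

## 2. Conditional independence testing with fewer samples per bin

**Definition 4.** Let $\{V_j\}$ be a finite or countable measurable partition of the range of $Z$. The *oscillation* of a conditional law on $V_j$ is the $W_p$-diameter of its values there. The partition is *$\rho$-fine* if, on every bin, the oscillation of $\mathcal L_{(X,Y)|Z}$ is at most $\rho$, and those of $\mathcal L_{X|Z}$ and $\mathcal L_{Y|Z}$ sum to at most $\rho$.

Let $\mathcal N(\rho)$ be the set of mixtures $Q=\int\mu_z\otimes\nu_z\,d\lambda(z)$ such that $W_p(\mu_z,Q_X)+W_p(\nu_z,Q_Y)\le\rho$ for all $z$.

The bins in [War21, Theorem 10] have diameter at most
$$\frac{\varepsilon}{4\max\{L_{XY},(2^{p-1}(L_X^p+L_Y^p))^{1/p}\}},$$
where $L_{XY},L_X,L_Y$ are the three Lipschitz constants. The second entry of the maximum is at least $L_X+L_Y$, so those bins are $\varepsilon/4$-fine.

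We use the convexity inequality $W_p^p(\int P_z\,d\lambda,Q)\le\int W_p^p(P_z,Q)\,d\lambda$ [War21, Lemma 6]. We also use $W_p(\mu\otimes\nu,\mu'\otimes\nu')\le W_p(\mu,\mu')+W_p(\nu,\nu')$. With the triangle inequality, these give
$$\Delta(Q)\le\rho\ \text{ for }Q\in\mathcal N(\rho),\qquad|\Delta(P)-\Delta(Q)|\le3W_p(P,Q)\ \text{ for all }P,Q.\tag{3}$$
Write $P_j=\mathcal L_{(X,Y)|Z\in V_j}$. For a $\rho$-fine partition, the same inequalities give
$$\Delta(P_j)\ge\sup_{z\in V_j}\Delta(z)-2\rho,\qquad\text{and}\qquad P_j\in\mathcal N(\rho)\ \text{ under the null}.\tag{4}$$

We next bound how much a cheap transport can concentrate mass. For a law $\mu$ on $[0,1]^d$, define its *weight* at resolution $r$ by
$$m(i)=\sum_{t=1,2,4,\dots,r}t^{-d}\mu(B(i,t/r)),$$
where $B$ denotes a closed sup-norm ball. Then $m\ge\mu^{(r)}$, $m\ge r^{-d}$ and $\sum_im(i)\lesssim\log r$. The level-set argument below resembles those used for transport interpolation inequalities [CO16].

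**Lemma 5.** *Let $\mu'$ be another law on $[0,1]^d$. Put $\eta=rW_p(\mu,\mu')$, $F=\mu'^{(r)}/m$ and $f=(\mu'^{(r)}-\mu^{(r)})/m$. With constants depending on $d,p$:*

1. $\int_{\{F>2^{d+2}\}}F^{1+p/d}\,dm\lesssim\eta^p$.
2. *If $p\le2$, then $\int\min\{f^2,1\}\,dm\lesssim\eta^p$.*

*Proof.* Let $\pi$ be an optimal coupling of $x\sim\mu$ and $x'\sim\mu'$.

(1) For $u\ge2^{d+1}$, let $A=\{F>u\}$ and let $t\ge2$ be the largest power of two with $t^d\le u/2$. We have $\mu(B(i,t/r))\le t^dm(i)$; for $t>r$ this follows from $m\ge r^{-d}$. If $x'$ rounds to $i$ and $|x-x'|\le t/(2r)$, then $x\in B(i,t/r)$. Hence
$$\mu'^{(r)}(A)\le t^dm(A)+\pi(r|x-x'|>t/2).$$
Since $t^dm(A)\le\frac12\mu'^{(r)}(A)$ and $t\ge u^{1/d}/4$, we get
$$\mu'^{(r)}(F>u)\le2\pi(r|x-x'|>u^{1/d}/8).$$
Integrating against $d(u^{p/d})$ over $u\ge2^{d+1}$ proves the claim.

(2) Split $m(i)f(i)=\int(\varphi_i(x')-\varphi_i(x))\,d\pi$ according to whether $|x-x'|\le1/r$ or not. This gives $f=f_1+f_2$, where $\int|f_2|\,dm\le2\eta^p$ by Markov's inequality. The integrand defining $f_1(i)$ vanishes unless $x\in B(i,2/r)$, an event of probability at most $2^dm(i)$. By Cauchy–Schwarz and $p\le2$,
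$$\int f_1^2\,dm\lesssim\int_{|x-x'|\le1/r}\sum_i(\varphi_i(x')-\varphi_i(x))^2\,d\pi\lesssim\int_{|x-x'|\le1/r}r^2|x-x'|^2\,d\pi\le\eta^p.$$
Finally, $\min\{f^2,1\}\le2f_1^2+2|f_2|$. ∎

Put $\Gamma=(a-p)(b-p)-4p^2$. Let $\beta=0$ if (H) fails, and under (H) let
$$\beta=\frac{b\,\Gamma}{(a-p)(b+p)}=b-2\gamma\in[0,b).$$
The next proposition is the main step. A general law on the grid has about $r^{a+b}$ parameters, but a template for a null law needs far fewer.

**Proposition 6.** *For each $r\le R$ there is a list $\mathcal T_r$ of templates on the grid of $\ell=(r+1)^{a+b}$ points, with*
$$\log|\mathcal T_r|\le H_r:=\Lambda^C\big(r^a\min\{\tau_r^{-2},r^b\}+r^{a+\beta}\big),$$
*such that every $Q\in\mathcal N(\varepsilon/4)$ has $D(Q^{(r)};c,q)\le\tau_r^2$ for some $(c,q)\in\mathcal T_r$.*

*Proof.* Fix $Q=\int\mu_z\otimes\nu_z\,d\lambda$. Let $m,m'$ be the weights of its marginals, and put $F_z=\mu_z^{(r)}/m$ and $G_z=\nu_z^{(r)}/m'$. Norms of functions are taken with respect to $m$, $m'$ or $m\otimes m'$. Let $\omega=(r\varepsilon)^p\lesssim1$ and $\tau'=\omega\Lambda^{-8}=\tau_r\Lambda^{-3}$.

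*Step 1: levels.* Let $F^1_z=F_z1\{F_z\le2^{a+2}\}$. For powers of two $u\ge2^{a+2}$, let $F_z^u=F_z1\{u<F_z\le2u\}$. Then $\|F^1_z\|_2^2\lesssim1$. For $u>1$, Lemma 5 and $m\ge r^{-a}$ give
$$\|F_z^u\|_1\lesssim\omega u^{-p/a},\qquad\|F_z^u\|_2^2\lesssim\omega u^{1-p/a},\qquad|\operatorname{supp}F_z^u|\lesssim r^au^{-1-p/a}.\tag{5}$$
Define $G_z^v$ in the same way, with $b$ in place of $a$. Discard levels that vanish for every $z$. By the support bound, the remaining levels satisfy
$$u\lesssim r^{a^2/(a+p)},\qquad v\lesssim r^{b^2/(b+p)}.\tag{6}$$
Thus $Q^{(r)}/(m\otimes m')$ is the sum of $O(\Lambda^2)$ functions $S^{uv}=\int F_z^u\otimes G_z^v\,d\lambda$.

*Step 2: pairs absorbed by $q$.* Call $(u,v)$ a *column pair* if $v>1$ and $u^{1-p/a}v^{-2p/b}\le\Lambda^{-16}$. For such a pair put $h(j)=\|S^{uv}(\cdot,j)\|_2/\tau'$. Minkowski's inequality and (5) give
$$\int h\,dm'\le\sup_z\|F_z^u\|_2\|G_z^v\|_1/\tau'\lesssim1.$$
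So $q^{uv}=m\otimes(hm')$ has mass $O(\Lambda)$. With the convention $0/0=0$,
$$\sum_{i,j}\frac{(m(i)m'(j)S^{uv}(i,j))^2}{q^{uv}(i,j)}=\tau'^2\int h\,dm'\lesssim\tau'^2.$$
Among the other pairs, call $(u,v)$ a *row pair* if $u>1$ and $v^{1-p/b}u^{-2p/a}\le\Lambda^{-16}$. Define $q^{uv}$ for these symmetrically.

*Step 3: pairs recorded in $c$.* For each remaining pair we use Maurey's sampling argument [Pis81]. An average of $T$ independent copies of $F^u_z\otimes G_z^v$, with $z\sim\lambda$, has mean squared distance at most $\sup_z\|F_z^u\|_2^2\|G_z^v\|_2^2/T$ from $S^{uv}$. Take the least $T\ge1$ that makes this at most $\tau'^2$. Fix an average $\widetilde S^{uv}$ with $\|\widetilde S^{uv}-S^{uv}\|_2\le\tau'$. We count the numbers needed to record it.

Suppose first that $u=1$, $v=1$ or $b\le p$. We claim that $u,v\le\Lambda^C$. If $u=1$ or $v=1$, this is immediate from the failure of the column or row condition. If $u,v>1$ and $b\le p$, failure of the row condition bounds $u$, and failure of the column condition then bounds $v$. Hence $T\le\Lambda^C\tau_r^{-2}$. We record either the $T$ pairs of factors or the whole array, using at most $\Lambda^Cr^a\min\{\tau_r^{-2},r^b\}$ numbers.

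Now suppose $u,v>1$ and $b>p$. Then $T\lesssim\Lambda^{16}u^{1-p/a}v^{1-p/b}$. By (5), the total number of nonzero entries in the factors is at most
$$\Lambda^C\big(r^au^{-2p/a}v^{1-p/b}+r^bv^{-2p/b}u^{1-p/a}\big).\tag{7}$$
Failure of the column condition gives $u\ge\Lambda^{-C}v^{2pa/(b(a-p))}$. Failure of the row condition gives the symmetric bound. So (7) is at most
$$\Lambda^C\big(r^av^{\Gamma/(b(a-p))}+r^bu^{\Gamma/(a(b-p))}\big).$$
If $\Gamma\le0$, this is at most $\Lambda^Cr^a$. If $\Gamma>0$, then (6) bounds it by
$$\Lambda^C\big(r^{a+b-2\gamma(a,b)}+r^{a+b-2\gamma(b,a)}\big).$$
The function $t(t-p)/(t+p)^2$ increases for $t>p$, so $\gamma(a,b)\le\gamma(b,a)$. In both cases the count is at most $\Lambda^Cr^{a+\beta}$.

*Step 4: the list.* Set
$$c=(m\otimes m')\sum\widetilde S^{uv},\qquad q=c+m\otimes m'+\sum q^{uv}.$$
Each term of $c$ has mass at most $1$, so $q$ has mass $O(\Lambda^3)$. Also $q\ge r^{-a-b}\ge1/\ell$. The triangle inequality gives $D(Q^{(r)};c,q)^{1/2}\lesssim\Lambda^2\tau'=\tau_r/\Lambda$.

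The array $q-c$ is specified by $O(\Lambda^2r^a)$ further numbers. All recorded numbers lie in $[0,\varepsilon^{-C}]$. Round them upward to multiples of a sufficiently high fixed power of $\varepsilon$, and rebuild $c$ and $q$. The result is still a template, and it satisfies $D\le\tau_r^2$. Each number, together with its position, takes $O(\Lambda)$ bits. Let $\mathcal T_r$ consist of all templates obtained in this way. ∎

Under (L), the product of the marginals is already an adequate choice of $c$.

**Proposition 7.** *Assume (L). Let $Q\in\mathcal N(\rho)$, and let $m,m'$ be the weights of its marginals. Then*
$$\sum_{i,j}\frac{\big(Q^{(r)}(i,j)-Q_X^{(r)}(i)Q_Y^{(r)}(j)\big)^2}{m(i)m'(j)}\lesssim(r\rho)^{2p}.$$

*Proof.* Let $f_z=(\mu_z^{(r)}-Q_X^{(r)})/m$ and $g_z=(\nu_z^{(r)}-Q_Y^{(r)})/m'$. Write $\mathbb E$ for integration over $z$. The left side equals $\int(\mathbb E f_z\otimes g_z)^2\,d(m\otimes m')$. Since $Q_X^{(r)}\le m$ and $Q_Y^{(r)}\le m'$, we have $\mathbb E|f_z(i)|\le2$ and $\mathbb E|g_z(j)|\le2$.

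Take $\theta=\min\{1,p/a\}$, so that $1-\theta\le p/b$ by (L). Put $\Phi_\theta(t)=\min\{t^2,|t|^{1+\theta}\}$. The two parts of Lemma 5 give
$$\int\Phi_\theta(f_z)\,dm\lesssim(r\rho)^p,\qquad\int\Phi_{1-\theta}(g_z)\,dm'\lesssim(r\rho)^p.$$

Fix $(i,j)$, and abbreviate $f=f_z(i)$, $g=g_z(j)$. On the event $\{|f|,|g|\le1\}$ we have $f^2g^2=\Phi_\theta(f)\Phi_{1-\theta}(g)$. On $A=\{|f|>1,\ |f|\ge|g|\}$ we have $|f|g^2\le\Phi_\theta(f)\Phi_{1-\theta}(g)$, and so
$$(\mathbb E|fg|1_A)^2\le\mathbb E|f|\cdot\mathbb E|f|g^21_A\le2\,\mathbb E\,\Phi_\theta(f)\Phi_{1-\theta}(g).$$
The remaining event is handled symmetrically. Hence $(\mathbb Efg)^2\lesssim\mathbb E\,\Phi_\theta(f)\Phi_{1-\theta}(g)$. Integrating against $m\otimes m'$ finishes the proof. ∎

For arbitrary $a,b,p$, define
$$\bar\kappa=\max\Big\{2p,\ \frac{2p(a+2b)}{b+2p},\ a+\frac{b+\beta}2\Big\}.$$
If $a+b>2p$, each entry is less than $a+b$. The middle entry is a convex combination of $3p$ and $a+b/2$. Under (H) we have $a\ge3p$, and therefore $\bar\kappa=a+b-\gamma=\kappa$.

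**Theorem 8.** *There are $C,\varepsilon_0>0$, depending only on $a,b,p$, with the following property. Let $0<\varepsilon<\varepsilon_0$, and suppose that one of the following holds:*

- *(i) the partition is $\varepsilon/4$-fine, and $k=\varepsilon^{-\bar\kappa}\Lambda^C$;*
- *(ii) condition (L) holds, the partition is $\varepsilon\Lambda^{-6}$-fine, and $k=\varepsilon^{-\max\{a,2p\}}\Lambda^C$.*

*Let $n_j$ be the number of observations in $V_j$. Let $\mathcal J$ be any set of bins with $n_j\ge k$, chosen from these counts. Then there is a randomized test satisfying the following bounds, conditionally on the counts.*

1. *(Type I error) If $X\perp\!\!\!\perp Y\mid Z$, it rejects with probability at most $\sum_{j\in\mathcal J}e^{-n_j/k}$.*
2. *(Type II error) It accepts with probability at most $\prod e^{-n_j/k}$, where the product runs over those $j\in\mathcal J$ with $\sup_{z\in V_j}\Delta(z)\ge\varepsilon$.*

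*Proof.* Let $\rho$ be $\varepsilon/4$ in case (i) and $\varepsilon\Lambda^{-6}$ in case (ii). By (4), it is enough to distinguish $P\in\mathcal N(\rho)$ from $\Delta(P)\ge\varepsilon/2$, with both errors at most $1/4$, using $k_0\le k/16$ draws from $P$. Indeed, by Hoeffding's inequality, a majority vote over $\lfloor n_j/k_0\rfloor$ batches then errs with probability at most $e^{-n_j/k}$. We reject if any bin in $\mathcal J$ rejects. A union bound gives conclusion 1, and independence across bins gives conclusion 2.

In the single-bin tests we use a Poisson number of draws with mean $k_1$, and round them at each $r\le R$ to obtain the counts of Definition 2. Capping the number of draws at $2k_1$ changes the errors by $o(1)$.

*Case (i).* Accept if there are $Q\in\mathcal N(\varepsilon/4)$ and templates $(c_r,q_r)\in\mathcal T_r$ such that
$$D(Q^{(r)};c_r,q_r)\le\tau_r^2\quad\text{and}\quad\widehat D(c_r,q_r)\le\Lambda\tau_r^2\qquad\text{for all }r\le R.$$
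Only finitely many tuples of templates occur, so this event is measurable. Choose $k_1$ so that Proposition 3 applies at every resolution.

If $P\in\mathcal N(\varepsilon/4)$, take $Q=P$. Proposition 6 and Proposition 3(2) show that we accept with probability $1-O(1/\Lambda)$.

For any $P$, the events of Proposition 3(1) hold together with probability $1-O(1/\Lambda)$. On these events, acceptance implies $D(P^{(r)};c_r,q_r)\le3\Lambda\tau_r^2$ for all $r$. Then (2) gives $\|P^{(r)}-Q^{(r)}\|_1\le\Lambda^3\tau_r$, and (1) and (3) give $\Delta(P)<\varepsilon/2$.

It remains to bound $k_1$. Since $H_r\le\Lambda^C\ell$, we may take
$$k_1\le\Lambda^C\max_{1\le r\le R}\Big[\frac{r^{a+(b+\beta)/2}}{(r\varepsilon)^{2p}}+\min\Big\{\frac{r^{a+b/2}}{(r\varepsilon)^{3p}},\frac{r^{a+b}}{(r\varepsilon)^{2p}}\Big\}\Big].$$
The first term is largest at an endpoint. The second is largest at an endpoint or at the crossing $r=\varepsilon^{-2p/(b+2p)}$, where it equals $r^{a+2b}$. Thus $k_1\le\Lambda^C\varepsilon^{-\bar\kappa}$.

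*Case (ii).* Take $k_1=\lceil\Lambda^7\max_rr^a\tau_r^{-2}\rceil\le\Lambda^C\varepsilon^{-\max\{a,2p\}}$. Let $\mu,\nu$ be the marginals of $P$, with weights $m,m'$. From $k_1$ separate draws, form empirical marginals $\hat\mu,\hat\nu$, with weights $\hat m,\hat m'$. Use the single template
$$c_r=\hat\mu^{(r)}\otimes\hat\nu^{(r)},\qquad q_r=\hat m\otimes\hat m',$$
and accept if $\widehat D(c_r,q_r)\le\Lambda\tau_r^2$ for all $r\le R$. Since $\sqrt\ell\lesssim r^a$, Proposition 3 applies with $H=\Lambda$, conditionally on the separate draws.

For each ball $B$, Chernoff's bound gives $\mu(B)\le2\hat\mu(B)+2\Lambda^2/k_1$ except with probability $e^{-\Lambda^2/4}$. Also $\mathbb E\sum(\hat\mu^{(r)}-\mu^{(r)})^2/m\le(r+1)^a/k_1$. So, with probability $1-o(1)$, we have for all $r$
$$m\le3\hat m,\qquad\sum(\hat\mu^{(r)}-\mu^{(r)})^2/m\le\tau_r^2/\Lambda,$$
and likewise for $\nu$. On this event, write $\hat\mu\otimes\hat\nu-\mu\otimes\nu=(\hat\mu-\mu)\otimes\hat\nu+\mu\otimes(\hat\nu-\nu)$. Using $\hat\nu^{(r)}\le\hat m'$ and $\mu^{(r)}\le3\hat m$, we obtain
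$$D((\mu\otimes\nu)^{(r)};c_r,q_r)\lesssim\tau_r^2/\Lambda.$$

If $P\in\mathcal N(\rho)$, then Proposition 7 and $(r\rho)^p\le\tau_r/\Lambda$ give $D(P^{(r)};c_r,q_r)\le\tau_r^2$. We therefore accept with probability $1-o(1)$. For any $P$, the argument of case (i) with $Q=\mu\otimes\nu$ shows that, outside an event of probability $o(1)$, acceptance implies $\Delta(P)<\varepsilon/12$. ∎

*Remark.* Testing the bins with $n_j\ge k\log(n/\alpha)$, for $\alpha\le1/3$, gives level $\alpha$. The power is at least $1-\alpha$ as soon as one such bin contains a point with $\Delta(z)\ge\varepsilon$.

**Example 9.** The table compares the exponents of $1/\varepsilon$ in the sample size per bin. By Section 3, no entry in the last column can be lowered uniformly in $d_Z$.

| $p$ | $(a,b)$ | Warren | Theorem 8 |
|---|---|---|---|
| 1 | $(a,1)$, $a\ge2$ | $a+1$ | $a$ |
| 1 | $(2,2)$ | $4$ | $2$ |
| 1 | $(3,3)$ | $6$ | $9/2$ |
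| 1 | $(4,4)$ | $8$ | $20/3$ |
| 2 | $(4,4)$ | $8$ | $4$ |
| 2 | $(6,6)$ | $12$ | $9$ |

## 3. Optimality of the exponent

Fix $L>0$ and $d=d_Z$. We consider laws with $Z\in[0,1]^d$ for which $z\mapsto\mathcal L_{(X,Y)|Z=z}$ is $L$-Lipschitz in $W_p$ on the support of $Z$. The two conditional marginals are then $L$-Lipschitz as well. We test conditional independence against $\sup_z\Delta(z)\ge\varepsilon$, the supremum being over the support.

For statements about the total sample size, we also impose
$$\mathbb P(|Z-z|\le h)\ge c_dh^d\qquad\text{for all $z$ in the support and }0<h\le1,\tag{8}$$
where $c_d>0$ is a sufficiently small constant.

The hard instances come from the following proposition, proved in Appendix B. Here $R$ is a free parameter that tends to infinity through powers of two.

**Proposition 10.** *Let $\kappa'=a+b-\gamma$ with (H) in force, or let $\kappa'=a$ with $a>2p$. There is $C=C(a,b,p)$ such that, for each sufficiently small fixed $\sigma>0$, there are a product law $P_*$ and random laws $\mathsf P_0,\mathsf P_1$ with the following properties.*

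1. *With probability $1-o(1)$, $\mathsf P_0$ is a finite mixture of product laws at mutual $W_p$ distance $O(R^{-1-\sigma})$.*
2. *With probability $1-o(1)$, $\Delta(\mathsf P_1)\ge1/(64R)$.*
3. *$\mathbb EW_p^p(\mathsf P_i,P_*)=O(R^{-p})$ for $i=0,1$.*
4. *$\|\mathbb E\mathsf P_0^{\otimes k}-\mathbb E\mathsf P_1^{\otimes k}\|_1\to0$ uniformly over $k\le R^{\kappa'-C\sigma}$.*

*The implied constants may depend on $\sigma$.*

**Theorem 11.** *Let $\kappa'=\max\{a,2p\}$, or assume (H) and let $\kappa'=a+b-\gamma$. There is $C=C(a,b,p)$ such that the following holds for every $d\ge C$. As $\varepsilon\to0$, the worst-case Type I and Type II errors of any test sum to at least $1-o(1)$ in each of these settings:*

1. *(One bin) The support of $Z$ has diameter at most $\varepsilon^{1+1/d}$, and $n\le\varepsilon^{-\kappa'+C/d}$.*
2. *(Whole sample) Condition (8) holds, and $n\le\varepsilon^{-d-\kappa'+C/d}$.*

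*If $\kappa'=2p$, this holds for every $d\ge1$, with any positive constant in place of $C/d$.*

In setting 1 the whole support is one bin, and it is finer than either case of Theorem 8 requires.

*Proof.* As in [SP20], we hide a mixing variable in the fine structure of $Z$. First suppose $\kappa'>2p$. Let $R$ be the largest power of two with $64R\varepsilon\le1$, and let $\sigma=2(2a+2b+1)/d$. Consider the lattice in $[0,1]^d$ of mesh $R^{-1-\sigma}\Lambda$, and let $S$ be its intersection with $[0,h]^d$.

In setting 1, take $h=R^{-1-\sigma/2}\Lambda$ and let $Z$ be uniform on $S$. The diameter condition holds since $\sigma/2>1/d$.

In setting 2, take $h=\varepsilon\Lambda$ and let $Z$ be uniform on the union of $S$ and the lattice points outside $[0,2h]^d$. The gap has width comparable to the side of $S$, so (8) holds. In both settings, $|S|\ge R^{2a+2b+1}$.

Off $S$, let the conditional law be $P_*$. For the alternative, draw $\mathsf P_1$ and use it at every point of $S$. For the null, draw $\mathsf P_0$ and assign to each point of $S$ an independent product component, sampled with the mixture weights.

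With probability $1-o(1)$, these laws belong to the required classes. Property 1 gives the Lipschitz condition within $S$. Properties 1 and 3, with convexity and Markov's inequality, give it across the gap. Property 2 gives the separation.

For large enough $C$, with probability $1-o(1)$ the number of observations in $S$ is within the range of property 4. That number is then at most $R^{a+b}$, so with probability $1-o(1)$ their $Z$-values are distinct. Given distinct values, and given $\mathsf P_i$, the corresponding pairs $(X,Y)$ are i.i.d. with law $\mathsf P_i$. By property 4, the two averaged laws of the data are at total variation distance $o(1)$. This proves the claim.

If $\kappa'=2p$, let each of $X,Y$ take two values at distance $1$. Let $\mathsf P_0=P_*$ be uniform. Let $\mathsf P_1$ have uniform marginals and cell probabilities $\frac14\pm\varepsilon^p$. Then $\varepsilon\le\Delta(\mathsf P_1)=W_p(\mathsf P_1,P_*)\lesssim\varepsilon$. The chi-square divergence is $16\varepsilon^{2p}$, so $o(\varepsilon^{-2p})$ draws cannot distinguish the two laws. The same embedding now works for every $d$. ∎

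**Corollary 12.** *Assume (H) or (L). Let $n^*(\varepsilon)$ be the least sample size at which both errors can be made at most $1/3$ under (8). There is $C=C(a,b,p)$ such that, for $d\ge C$ and small $\varepsilon$,*
$$\varepsilon^{-d-\kappa+C/d}\le n^*(\varepsilon)\le\varepsilon^{-d-\kappa}\Lambda^{C+6d}.$$
*The upper bound holds for every $d$. If $p\le2$ and $a\le2p$, then $n^*(\varepsilon)=\varepsilon^{-d-2p+o(1)}$ for every $d$.*

*Proof.* The lower bounds are Theorem 11. For the upper bound put $h=\varepsilon\Lambda^{-6}/(4L)$. Cut $[0,1]^d$ into cubes of diameter at most $h$ and comparable to $h$, and let $V$ range over their closed $h$-neighborhoods.

There are $O(h^{-d})$ such sets, and each is an $\varepsilon\Lambda^{-6}$-fine bin. By (8), every point of the support lies in one of probability at least $c_dh^d$. With the stated sample size, any fixed set of this probability receives at least $k\Lambda^2$ observations with probability $1-o(1)$.

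Apply the single-bin test of Theorem 8 to every $V$ that receives this many observations, and reject if any of them rejects. A union bound, which does not need disjoint bins, gives Type I error $o(1)$. One dependent bin gives Type II error $o(1)$. ∎

## 4. Discussion

Theorem 8 uses only the oscillation of the conditional laws within bins. It therefore applies to any known modulus of continuity, and to unbounded or infinite-dimensional $Z$, with power on the bins that receive enough data. Several questions remain.

1. *The intermediate dimensions.* Outside (H) and (L), we only show that the optimal exponent lies between $\max\{a,2p\}$ and $\bar\kappa$. For $p=1$, this leaves the pairs $(3,2)$ and $(4,2)$.

2. *A fixed dimension of $Z$.* The exponent $\kappa$ is optimal among those valid for all $d_Z$. When $\kappa>2p$, we do not determine the correction at a fixed $d_Z$, beyond showing that it is $O(1/d_Z)$. For small $d_Z$, tests that compare nearby values of $Z$ within a bin may do better.

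3. *Computation and constants.* The test in case (ii) runs in polynomial time. The test in case (i) searches exponentially long lists, and we do not know whether an efficient test attains the same exponent. We have not optimized the logarithms or treated unbounded $X$ and $Y$.

## Appendix A. Proof of Proposition 3

Put $S=k\tau^2$ and $B=1+\ell/k$. For one cell, omit the index and write
$$\lambda=kP_i,\quad g=kc_i,\quad w=kq_i,\quad\delta=\lambda-g,\quad\chi=\delta^2/w,\quad T=\frac{(N-g)^2-N}{w}.$$
Thus $\sum T=k\widehat D$ and $\sum\chi=kD$. The Poisson moment formulas give $\mathbb ET=\chi$ and $\operatorname{Var}T=(2\lambda^2+4\lambda\delta^2)/w^2$. We have $\lambda\le w+|\delta|$, $2|\delta|/w\le\chi+1/w$ and $1+1/w\le B$. Therefore
$$\operatorname{Var}T\le4+\chi(6B+2\chi).\tag{9}$$
If $D\le\tau^2$, then $\sum\chi\le S$. Since $\ell\le S^2$ and $B\le2S$, the total variance is $O(S^2)$. Chebyshev's inequality proves part 2.

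For part 1, put $s=\Lambda\sqrt\lambda+\Lambda^2$. By Bernstein's inequality, $|N-\lambda|\le s$ in every cell, except with probability at most $2\ell e^{-\Lambda^2/2}$. This event does not depend on the template.

Given a template, call a cell *large* if $|\delta|\ge4s$. On the above event, a large cell has $(N-g)^2\ge9\delta^2/16$ and $N\le s^2\le\delta^2/16$. Hence $T\ge\chi/2$ there.

In the other cells, $|\delta|<4s$ and $\lambda\le w+|\delta|$ give $|\delta|\lesssim\Lambda\sqrt w+\Lambda^2$, so $\chi\lesssim\Lambda^4B$. Take $\theta=H/S$. The hypothesis on $k$ gives $\theta B\le2\Lambda^{-5}$ and $\theta^2\ell\le H\Lambda^{-10}$.

We always have $T\ge-2$, because $g\le w$ and
$$(N-g)^2-N+2g=(N-1-g)^2+N-1\ge0$$
for every integer $N\ge0$. Using $e^{-x}\le1-x+x^2$ for $x\ge-1$, together with (9), we get in each cell that is not large
$$\mathbb Ee^{-\theta T}\le1-\theta\chi+\theta^2\big(4+\chi(6B+3\chi)\big)\le\exp(-\theta\chi/2+4\theta^2).$$
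The cells are independent. With sums restricted to cells that are not large, Markov's inequality gives
$$\mathbb P\Big(\sum T\le\tfrac12\sum\chi-2S\Big)\le\exp(-2H+4\theta^2\ell)\le e^{-3H/2}.$$
A union bound over the list costs a factor $e^H$. Adding back the large cells, we obtain $\widehat D\ge D/2-2\tau^2$ for all templates, with the required probability. ∎

## Appendix B. Proof of Proposition 10

Implied constants in this appendix may depend on $\sigma$. The constants $K$ that appear in exponents depend only on $a,b,p$.

### B.1. Moment matching

We use priors with matching moments, a method developed in [LNS99, WY16]. Fix an integer $M>2(a+b)/\sigma$. Call a value in $[u,2u]$ a *spike*.

**Lemma 13.** *For large $u$, there are laws $\xi_0,\xi_1$ with the same first $M$ moments and the same spike probability $\alpha\asymp u^{-2}$. Conditionally on not being a spike, a draw from $\xi_0$ is $0$, and a draw from $\xi_1$ is uniform on $\{\pm1/8\}$.*

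*Proof.* Let $L_0,\dots,L_M$ be the Lagrange polynomials for the nodes $x_l=u(1+l/M)$. Put
$$w_l=\tfrac12\big(L_l(\tfrac18)+L_l(-\tfrac18)\big)-L_l(0).$$
This is a second difference of a fixed polynomial in $x/u$, so $|w_l|\le C_Mu^{-2}$. Also $\sum w_l=0$. Set $\alpha=(M+1)C_Mu^{-2}$ and
$$\xi_1=\tfrac{1-\alpha}2(\delta_{1/8}+\delta_{-1/8})+C_Mu^{-2}\sum_l\delta_{x_l},$$
$$\xi_0=(1-\alpha)\delta_0+\sum_l\big(C_Mu^{-2}+(1-\alpha)w_l\big)\delta_{x_l}.$$
These probability measures agree on every $L_l$, hence on all polynomials of degree at most $M$. ∎

Consider vectors $U$ with at most $R^{a+b}$ entries, each in $\{0,\pm1/8\}\cup[u,2u]$. Given a family of polynomially many index sets, call $U$ *regular* if each set $I$ in the family contains at most $2\alpha|I|+2R^\sigma$ spikes. Chernoff's bound gives
$$\mathbb P\big(\mathrm{Bin}(|I|,\alpha)>2\alpha|I|+R^\sigma\big)\le e^{-R^\sigma}.\tag{10}$$

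**Lemma 14.** *Let $P_U=P_*+\sum_iv_i(U_i)$, where each signed measure $v_i(t)$ is a polynomial in $t$ of degree at most two with $v_i(0)=0$. Suppose that $P_U$ is a probability measure for every regular $U$, and that $k\|v_i(t)\|_1\lesssim R^{-\sigma}$ for $|t|\le2u$.*

*For $j=0,1$, draw the entries of $U$ independently from $\xi_j$. Let $\mathsf P_j=P_U$ if $U$ is regular, and $\mathsf P_j=P_*$ otherwise. Then $\|\mathbb E\mathsf P_0^{\otimes k}-\mathbb E\mathsf P_1^{\otimes k}\|_1\to0$.*

*Proof.* Change the laws of the entries from $\xi_0$ to $\xi_1$ one at a time. At step $i$, condition on the other entries. By (10), outside an event of probability $R^{O(1)}e^{-R^\sigma}$, the vector is regular for every value of $U_i$. Let $P'$ be the probability measure obtained at $U_i=0$.

Expand $(P'+v_i(U_i))^{\otimes k}$. Terms with at most $M/2$ factors $v_i(U_i)$ have equal expectations under $\xi_0$ and $\xi_1$. The others have total norm at most
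$$\sum_{l>M/2}(k\|v_i(U_i)\|_1)^l\lesssim R^{-\sigma M/2}.$$
Summing over at most $R^{a+b}$ steps gives $o(1)$. ∎

### B.2. The exponent $a+b-\gamma$

*Parameters.* Put $u=R^\gamma$ and $\theta=1-K\sigma$. Choose powers of two $R',t,s$, and define $w$, by
$$R'\asymp R^\theta,\qquad t\asymp R^{\theta b/(b+p)-\sigma},\qquad w=(t/R')^b,\qquad s^a\asymp R^{2\sigma}u/w.$$
Then $w\asymp R^{-\theta bp/(b+p)-b\sigma}$ and $wt^p\asymp R^{-(b+p)\sigma}$. By the definition of $\gamma$, the exponent of $R$ in $s^pR^\sigma/(uw)$ is
$$\sigma\Big(1+\frac{2p}a+\frac{b(a+p)}a-K\frac{bp(a+p)}{a(b+p)}\Big).$$
We can therefore fix $K$ so that
$$wt^p\lesssim R^{-p\sigma},\qquad s^pR^\sigma/(uw)\lesssim R^{-p\sigma}.\tag{11}$$
Condition (H) gives $bp/(b+p)<\gamma\le b/2<b^2/(b+p)$. So, for small $\sigma$, both $s$ and $t$ tend to infinity, and
$$s\le R,\qquad t\le R',\qquad uw\to\infty,\qquad uR^\sigma=o(t^b),\qquad u^2\le R^a.$$

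*The laws.* Let $\mathcal X=R^{-1}\{0,\dots,R-1\}^a$ and $\mathcal Y=R^{-1}\{0,\dots,R'-1\}^b$. Let $P_*$ be uniform on the $\ell=|\mathcal X||\mathcal Y|$ points of $\mathcal X\times\mathcal Y$. Cut $\mathcal X$ into cubes of $s^a$ points and $\mathcal Y$ into cubes of $t^b$ points. Let $\mathsf A$ and $\mathsf B$ be the operators that average over these cubes in $x$ and in $y$, respectively. For $U$ indexed by $\mathcal X\times\mathcal Y$, define
$$\frac{dP_U}{dP_*}=1+\tfrac12(1-\mathsf A)(1-\mathsf B)U.$$

Define regularity using the sets $I\times\{y\}$, with $I$ a cube of $\mathcal X$, together with the sets $\{x\}\times\mathcal Y$ and $\mathcal X\times\{y\}$. If $U$ is regular, its spike part $V=U1\{U\ge u\}$ satisfies, uniformly in $x$ and $y$,
$$\mathsf AV=o(w),\qquad\sum_yV(x,y)=o(t^b),\qquad\frac1{|\mathcal X|}\sum_xV(x,y)\lesssim R^\sigma/u.\tag{12}$$
Here we used $t^b=w|\mathcal Y|$. The density is then at least $\frac34-\frac12(\mathsf AV+\mathsf BV)>0$. So $P_U$ is a probability measure with uniform marginals.

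We have $\|v_i\|_1\lesssim u/\ell$ on $[-2u,2u]$. Lemma 14 therefore gives property 4 for $k\le R^{-\sigma}\ell/u\asymp R^{a+b-\gamma-(Kb+1)\sigma}$.

*Property 1.* Under $\xi_0$ we have $U=V$. Let $J(y)$ be the cube containing $y$, and put
$$f_y=\frac{(1-\mathsf A)U(\cdot,y)}w,\qquad\bar f=\frac1{|\mathcal Y|}\sum_yf_y,\qquad g_y=t^b1_{\{y\}}-1_{J(y)}.$$
These functions have mean zero on every cube. Clearly $g_y\ge-1$, and (12) gives $f_y\ge-1$ and $\bar f\le1$. Hence $(1+f_y)\otimes(1+g_y)$ and $(1-\bar f)\otimes1$ are densities of product laws. Since $\sum_yg_y=0$ and $t^b=w|\mathcal Y|$, direct expansion gives
$$\frac{dP_U}{dP_*}=\frac1{2|\mathcal Y|}\sum_y(1+f_y)\otimes(1+g_y)+\frac12(1-\bar f)\otimes1.$$

Each factor can be transported to the uniform law within cubes. By (12), the $p$th-power cost for an $X$-factor is $O((s/R)^pR^\sigma/(uw))$. For a $Y$-factor it is $O((t/R)^pw)$. By (11), every component lies within $O(R^{-1-\sigma})$ of $P_*$.

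*Property 2.* Under $\xi_1$, couple $U$ with an array $U'$ of independent uniform signs times $1/8$, so that the two agree away from spikes. Each entry satisfies $\mathbb E|U-U'|\lesssim1/u$. The entries of $\mathsf AU'$, $\mathsf BU'$ and $\mathsf{AB}U'$ are centered, with variance $o(1)$. Hence the average of $|(1-\mathsf A)(1-\mathsf B)U|$ tends to $1/8$ in probability.

The total variation distance between $P_U$ and $P_*$ therefore tends to $1/32$ in probability. Distinct grid points are at least $1/R$ apart, so $\Delta(P_U)^p\ge R^{-p}/64$ with probability $1-o(1)$.

*Property 3.* Under either prior, the entries of $U$ are i.i.d. with variance $O(1)$. The operator $(1-\mathsf A)(1-\mathsf B)$ is an orthogonal projection that kills constants. Thus $(P_U-P_*)^{(r)}(i)$ is centered, with variance at most a constant times
$$\ell^{-2}\sum_{x,y}\varphi_i(x,y)^2\le P_*^{(r)}(i)/\ell.$$
Only $O(r^a|\mathcal Y|)$ points $i$ carry mass. Cauchy–Schwarz gives
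$$\mathbb E\|(P_U-P_*)^{(r)}\|_1\lesssim(r/R)^{a/2}.\tag{13}$$
Replacing $P_U$ by $P_*$ for irregular $U$ only lowers the left side. Since $a>2p$, Lemma 1 proves property 3.

### B.3. The exponent $a$, for $a>2p$

*The laws.* Keep $\mathcal X$, and let $\mathcal Y$ consist of two points at distance $1/R$. Let $P_*$ be uniform. Split $\mathcal X$ into pairs of neighbors, indexed by $i$. Let $\psi$ take the values $+1$ and $-1$ on each pair, and also on $\mathcal Y$.

Put $u=R^{K\sigma}$ and $\zeta=R^{2p\sigma}/u$, with $K$ so large that $\zeta u^{2p/a}\le R^{-\sigma}$. For $x$ in pair $i$, define
$$\frac{dP_U}{dP_*}(x,y)=A_i+U_i\psi(x)\psi(y),\qquad A_i=1+\zeta\big(U_i^2-\overline{U^2}\big),$$
where the bar denotes the average over pairs.

Define regularity using the single set of all indices. For small $\sigma$, a regular $U$ has $\overline{U^2}=O(1)$. Since $\zeta\to0$ and $\zeta u\ge1$, we get $A_i\ge\frac12+\zeta U_i^2\ge|U_i|$. So $P_U$ is a probability measure. We have $\|v_i\|_1\lesssim u^2R^{-a}$ on $[-2u,2u]$, and Lemma 14 gives property 4 for $k\le R^{a-(2K+1)\sigma}$.

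*Property 1.* Put $\delta=R^{-p\sigma}$. Under $\xi_0$ we have $|U_i|\le\delta^2A_i$. So $P_U$ is the equal mixture of the two product laws with densities
$$\big(A_i\pm U_i\psi(x)/\delta\big)\big(1\pm\delta\psi(y)\big),$$
where the two signs agree. To pass from one to the other, move mass $O(\delta)$ by distance $1/R$ in each factor. Their distance is therefore $O(R^{-1-\sigma})$.

*Property 2.* The product of the marginals of $P_U$ has density $A_i$. Under $\xi_1$, every $|U_i|$ is at least $1/8$. The total variation distance from that product is thus at least $1/16$, and $\Delta(P_U)\ge1/(16R)$.

*Property 3.* Moving only $Y$ shows that $\Delta(P_U)\le1/R$. It remains to compare the $X$-marginal $\mu$ with the uniform law $\mu_*$. We have $\mathbb E|A_i-1|\lesssim\zeta$ and $\operatorname{Var}(\zeta U_i^2)\lesssim\zeta^2u^2$. The first bound, and the argument for (13) applied with the second, give
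$$\mathbb E\|(\mu-\mu_*)^{(r)}\|_1\lesssim\zeta\min\{1,u(r/R)^{a/2}\}\le\zeta u^{2p/a}(r/R)^p\le R^{-\sigma}(r/R)^p.$$
Lemma 1 completes the proof. ∎
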